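# A short proof of polynomial pricing for partial path reformulations with classical resources

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider path programming problems whose pricing problem is a shortest path problem with classical resource constraints and constant arc costs. Dollevoet, Pecin and Spliet showed that, for a fixed number of resources, such a problem has a partial path reformulation with a polynomially solvable pricing problem. Their proof rests on an inductive classification of non-dominated resource matrices. We give a short proof that uses neither dominance nor induction: on a partial path of bounded length, pricing separates into one linear program of constant size per resource. The proof covers every fixed partial path length and does not require the number of resources to be fixed.

**Keywords:** Path programming, Partial path relaxation, Resource constraints, Pricing problem, Column generation

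## 1 Introduction

Many routing and scheduling problems are formulated with one binary variable for each feasible path in a graph. Their linear programming (LP) relaxation is solved by column generation, which repeatedly asks for a variable of least reduced cost. This pricing problem is typically a shortest path problem with resource constraints (SPPRC) [8], which is strongly NP-hard when paths may not repeat vertices [5].

Pricing becomes easier if the variables represent short pieces of paths, which the master problem joins together. Jepsen and Petersen [9] decompose the elementary SPPRC in this way. Munari et al. [12] do so for vehicle routing, and keep load and time in separate variables linked by big-$M$ constraints. In the $p$-step formulation of Dollevoet et al. [3] for the capacitated vehicle routing problem, each piece carries its own load. Fragment formulations [11, 14] are based on related decompositions.

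Dollevoet, Pecin and Spliet [4] extend the approach of [3] to the class of path programming (PP) problems. Their main result, Proposition 7, concerns a PP problem whose pricing problem is an SPPRC with a fixed number of resources. It states that some partial path reformulation then has a polynomially solvable pricing problem. The setting, fixed in their Section 5.2, is that of classical resources and constant arc costs.

The proof in [4] is the only one of the general statement that we know of. A partial path can carry infinitely many resource values, and that proof first makes the number of variables finite. It relaxes the resource linking equations to inequalities, introduces a dominance relation, and classifies the non-dominated resource matrices by an induction with a nested case analysis. It then derives a convex hull description and builds a second formulation with different integrality conditions, whose variables are enumerated.

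Our contribution is to show that all of these preparations can be skipped. It is enough to enumerate the underlying paths. On each path, the resources can be optimized independently of one another, each by a linear program of constant size. Optimizing over the extreme points of a subproblem is the standard device of Dantzig and Wolfe [1], and pricing with costs that are linear in the resources is familiar from [2, 6]. We only observe that this suffices here. Since combinations of resources are never enumerated, the work per path is linear in the number of resources, whereas the enumeration in [4] can be exponential in that number.

Sections 2 and 3 define the SPPRC and the PP problem. Section 4 contains the entire proof. Section 5, on which the proof does not depend, gives short derivations of two by-products of the argument in [4]. We conclude in Section 6.

## 2 Shortest path problem with resource constraints

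Let $G=(V,A)$ be a directed graph, possibly with parallel arcs, with source $s$ and sink $t$. Write $V'=V\setminus\{s,t\}$ and $n=|V'|$. A path has at least one arc and no repeated vertex. Loops, arcs entering $s$ and arcs leaving $t$ lie on no $s,t$-path, so we delete them.

We use the classical resources of [4, 8]. Each resource $r$ in a finite set $R$ has a window $[\alpha^v_r,\beta^v_r]$ at every vertex $v$ and a consumption $\tau^a_r$ on every arc $a$. All data are rational and may have any sign.

Let $P$ be a path with vertices $v_0,\dots,v_m$ and arcs $a_1,\dots,a_m$. Amounts $y^{v_0}_r,\dots,y^{v_m}_r$ of resource $r$ are feasible on $P$ if

$$
\alpha^{v_i}_r\le y^{v_i}_r\le\beta^{v_i}_r\quad(0\le i\le m),\qquad
y^{v_i}_r\ge y^{v_{i-1}}_r+\tau^{a_i}_r\quad(1\le i\le m). \tag{1}
$$

These $3m+2$ inequalities define a bounded, possibly empty, polytope $Y_r(P)\subseteq\mathbb R^{m+1}$. Let $Y(P)=\prod_{r\in R}Y_r(P)$.

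A *partial resource path* is a pair $(P,y)$ with $y\in Y(P)$. It is a *resource path* if $P$ runs from $s$ to $t$, and $\mathbb P$ denotes the set of resource paths. Given a constant cost for each arc, the SPPRC asks for a resource path of least total arc cost.

## 3 Path programming problem

A PP problem selects resource paths that are disjoint on $V'$, subject to a finite set $H$ of side constraints:

$$\text{(F-PP)}\qquad \min\ \sum_{p\in\mathbb P}c_px_p \tag{2}$$

$$\sum_{p\in\mathbb P:\ p\text{ visits }v}x_p\le1\qquad\forall v\in V' \tag{3}$$

$$\sum_{p\in\mathbb P}d^h_px_p\le b^h\qquad\forall h\in H \tag{4}$$

$$x_p\in\{0,1\}\qquad\forall p\in\mathbb P. \tag{5}$$

Throughout, solutions have finitely many nonzero variables, and LP relaxations replace binarity by non-negativity.

We assume that the pricing problem of F-PP is an SPPRC. That is, for all non-positive multipliers of (3) and (4), there are constant arc costs whose sum along any $p\in\mathbb P$ is the reduced cost of $p$. Setting all multipliers to zero shows that $c_p$ is such a sum. Changing only the multiplier of $h\in H$ to $-1$ shows the same for $c_p+d^h_p$. By subtraction, there are numbers $c_a$ and $d^h_a$ with

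$$c_p=\sum_{a\in p}c_a,\qquad d^h_p=\sum_{a\in p}d^h_a\qquad\forall p\in\mathbb P,\ \forall h\in H. \tag{6}$$

These numbers are the data from which the arc costs of the pricing problem are computed.

## 4 Partial path relaxation

In Section 4.1, we state the reformulation and verify that it is valid. In Section 4.2, we solve its pricing problem.

### 4.1 Partial path reformulation

Fix an integer $k\ge1$. Let $\overline{\mathbb P}$ consist of the partial resource paths that have exactly $k$ arcs, together with those that have fewer arcs and end at $t$. In [4], these are said to have *roughly length $k$*. Each $q\in\overline{\mathbb P}$ has a variable $x_q$, and $y^v_{qr}$ denotes its amount of resource $r$ at vertex $v$.

We use the abbreviations

$$f_a=\sum_{q\in\overline{\mathbb P}:\ a\in q}x_q\quad(a\in A),\qquad f(B)=\sum_{a\in B}f_a\quad(B\subseteq A).$$

Let $\delta^-(v)$ and $\delta^+(v)$ be the sets of arcs entering and leaving $v$, and let $A(u,v)$ be the set of arcs from $u$ to $v$. The partial path reformulation is

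$$(\overline{\text{F-PP}})\qquad\min\ \sum_{a\in A}c_af_a \tag{7}$$

$$f(\delta^-(v))\le1\qquad\forall v\in V' \tag{8}$$

$$\sum_{a\in A}d^h_af_a\le b^h\qquad\forall h\in H \tag{9}$$

$$f(\delta^+(v))-f(\delta^-(v))=0\qquad\forall v\in V' \tag{10}$$

$$\sum_{q\text{ starts at }v}y^v_{qr}x_q-\sum_{q\text{ ends at }v}y^v_{qr}x_q=0\qquad\forall v\in V',\ \forall r\in R \tag{11}$$

$$z_u+(n+1)f(A(u,v))\le z_v+n\qquad\forall u,v\in V' \tag{12}$$

$$x_q\in\{0,1\}\quad\forall q\in\overline{\mathbb P},\qquad z_v\ge0\quad\forall v\in V'. \tag{13}$$

This is the reformulation of [4, Section 4.1], written in terms of $f$. We impose the Miller–Tucker–Zemlin constraints (12) [10] only on $V'$, because no cycle passes through $s$ or $t$. Validity follows from the usual cutting and joining argument, as in [4], which we give in full.

**Proposition 1.** *If (6) holds, then F-PP and $\overline{\text{F-PP}}$ attain the same objective values.*

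*Proof.* Take a solution of F-PP, cut each selected path after every $k$-th arc, and select the pieces. By (3), no piece arises twice. Now $f_a$ counts the selected paths through $a$, so (8) and (10) hold. By (6), so does (9), and the objective value is unchanged. The two pieces at a cut inherit the same resource amounts, which gives (11). To satisfy (12), let $z_v$ be the number of arcs preceding $v$ on its path, or $0$ if $v$ is not visited.

Conversely, take a solution of $\overline{\text{F-PP}}$ and consider the arcs of the selected pieces, with multiplicity. By (8) and (10), each $v\in V'$ is either not visited, or entered once and left once. By (12), $z$ strictly increases along these arcs within $V'$, so they contain no cycle. The pieces therefore line up into $s,t$-paths that are disjoint on $V'$. At each junction, exactly one piece ends and exactly one starts, so their resource amounts agree by (11). Every inequality in (1) concerns a single vertex or arc, and hence the joined paths are resource paths. They are distinct, because each either has its own vertex in $V'$ or is itself a selected piece. Selecting them satisfies (3). By (6), it also satisfies (4) and preserves the objective value. □

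### 4.2 Complexity of the pricing problem

We keep the $n$ variables $z_v$ in the restricted master problem, so only the variables $x_q$ are priced. Let $\pi^v_r$ be the multipliers of (11), and set $\pi^s_r=\pi^t_r=0$. The objective and all other rows depend on $x$ only through $f$. The reduced cost of $q=(P,y)$, where $P$ runs from $u$ to $v$, is therefore

$$\sum_{a\in P}\gamma_a+\sum_{r\in R}\left(\pi^v_ry^v_r-\pi^u_ry^u_r\right). \tag{14}$$

Here, $\gamma_a$ is $c_a$ minus the multiplier-weighted sum of the coefficients of $f_a$ in the at most $|H|+4$ rows in which it occurs. Thus, as for F-PP, the side constraints affect pricing only through the arc costs. We can now prove the main result.

**Proposition 2.** *Suppose that the pricing problem of F-PP is an SPPRC with constant arc costs and any number of classical resources. For every fixed $k\ge1$, $\overline{\text{F-PP}}$ is a valid partial path reformulation whose pricing problem is solvable in polynomial time. Given $\gamma$ and $\pi$, it takes $O\big((|R|+1)|A|^k\big)$ arithmetic operations.*

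*Proof.* Validity is Proposition 1. Enumerate the at most $k|A|^k$ paths $P$ that have exactly $k$ arcs, or have fewer arcs and end at $t$. Fix such a path, with $m\le k$ arcs. The first sum in (14) is then constant. Since $Y(P)$ is a product, we may minimize the $r$-th term of the second sum over $Y_r(P)$, separately for each $r$.

A linear function on a non-empty bounded polytope attains its minimum at an extreme point. Every extreme point of $Y_r(P)$ is the unique solution of some $m+1$ of the inequalities (1), taken as equations. Try all of these at most $2^{3k+2}$ systems, and among their unique solutions keep the best one that satisfies (1). If there is none, then $Y_r(P)$ is empty and we discard $P$. The best of the remaining paths, with its minimizers, has least reduced cost. If no path remains, there is no variable to price.

For fixed $k$, this takes a constant number of operations per path and resource. The systems have bounded order and coefficients in $\{0,\pm1\}$, so all numbers have polynomial encoding length. □

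Fixing $|R|$ gives Proposition 7 of [4], for every choice of $k$ allowed in its proof.

## 5 Refinements

The argument in [4] also yields a formulation with polynomially many variables, and a description of the non-dominated resource amounts. Although Proposition 2 needs neither, both have short proofs.

### 5.1 A polynomial number of variables

In this subsection only, assume that there is no arc from $s$ to $t$. Keep only the variables $x_{(P,y)}$ for which $y$ is an extreme point of $Y(P)$. Following [4], replace binarity by the conditions $x\ge0$ and $\sum_y x_{(P,y)}\in\{0,1\}$ for every $P$.

**Proposition 3.** *If there is no arc from $s$ to $t$, the resulting formulation has the same optimal value and LP bound as $\overline{\text{F-PP}}$. For fixed $k$ and $|R|$, it has $O(n+|A|^k)$ variables.*

*Proof.* For fixed $P$, the column of $(P,y)$ is an affine function of $y$. Hence, spreading the value of $x_{(P,y)}$ over extreme points whose weighted average is $y$ changes neither the objective nor any row. This shows that the LP bounds agree.

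Every $P$ meets $V'$, so its total weight is at most one by (8) and (10). Spreading therefore turns binary solutions into solutions of the new formulation. Conversely, weights on $P$ that sum to one can be merged into one binary variable at their weighted average, which lies in $Y(P)$.

Finally, each $Y_r(P)$ has at most $2^{3k+2}$ extreme points, so $Y(P)$ has at most $2^{(3k+2)|R|}$. □

### 5.2 Non-dominated resource amounts

As in [4], we say that $y\in Y(P)$ *dominates* $\hat y\in Y(P)$ if $y^{v_0}_r\ge\hat y^{v_0}_r$ and $y^{v_m}_r\le\hat y^{v_m}_r$ for all $r$, with at least one strict inequality. Let $\tilde Y(P)$ consist of the non-dominated $y$ that are componentwise least among the elements of $Y(P)$ with the same first and last amounts. The next proof uses the well-known summary of a path by its latest start, earliest completion and duration, see [7, 13].

**Proposition 4.** *If $Y(P)\ne\emptyset$, then $\tilde Y(P)$ is a product of points and line segments, one for each resource. In particular, it is the convex hull of at most $2^{|R|}$ points.*

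*Proof.* Since $Y(P)$ is a product, we may treat each resource $r$ separately. Subtract $\tau^{a_1}_r+\dots+\tau^{a_i}_r$ from the amount and from the window at $v_i$, and call the results $w_i$ and $[\alpha_i,\beta_i]$. Then (1) reads

$$w_0\le\dots\le w_m,\qquad\alpha_i\le w_i\le\beta_i\quad(0\le i\le m).$$

Feasibility implies that $\alpha_j\le\beta_i$ whenever $j\le i$. Let $L=\max_i\alpha_i$ and $U=\min_i\beta_i$. Every solution has $w_0\in[\alpha_0,U]$. For each $\theta$ in this interval,

$$w_i(\theta)=\max\{\theta,\alpha_0,\dots,\alpha_i\}$$

is the least solution that starts at $\theta$. Only these solutions can thus be both non-dominated and least.

The solution $w(\theta)$ ends at $\max\{\theta,L\}$. It is dominated precisely when $\theta$ can be increased within $[\alpha_0,U]$ without increasing this value, that is, when $\theta<\min\{L,U\}$. If $L\ge U$, only the point $w(U)$ remains. Otherwise, the segment $\{(\theta,\dots,\theta):L\le\theta\le U\}$ remains. □

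This recovers Corollary 1 of [4]. The choice between a point and a segment has to be made for each resource separately. For example, let $P$ be a single arc that consumes one unit of each of two resources, with windows $[0,0]$ and $[0,1]$ at its tail, and $[2,2]$ and $[1,2]$ at its head. The elements of $\tilde Y(P)$ start at $(0,\theta)$ and end at $(2,\theta+1)$, for $0\le\theta\le1$. There is more than one of them, yet the first resource increases by more than its consumption. None of the three options in Proposition 5 of [4] covers this case, so that proposition should be read one resource at a time. The main result of [4] is not affected.

## 6 Conclusions

For classical resources, constant arc costs and a fixed partial path length, polynomial pricing follows from two facts. There are polynomially many underlying paths, and on each of them every resource gives a separate linear program of constant size. Dominance remains useful for reducing the number of columns, but the complexity result requires neither dominance nor a bound on the number of resources.
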